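# Sharp Prediction Error Lower Bounds of Constant Step-size SGD under Data Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Chen, Li and Zhu proved that constant step-size SGD stays away from the minimizer in mean square, and suggested that this stops a data-poisoning attacker from controlling the model precisely. Their bound concerns the whole parameter vector, while an attacker cares about a prediction. We determine how precisely a prediction can be controlled. To leading order in the step-size, adding fixed losses with Lipschitz gradients is exactly as effective as varying the Hessian of a quadratic objective in time. For every clean data set, this gives the exact smallest error at a known stopping time, without convexity, as a geodesic distance. It also gives the exact smallest long-run error for strongly convex objectives, which non-convex objectives beat by a factor of at most three. In overparameterized models, non-quadratic attacks gain a polynomial factor where quadratic attacks gain only a logarithm. We also prove a non-asymptotic, dimension-free small-ball bound for smooth predictions.

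## 1 Introduction

Stochastic gradient descent (SGD) is often run with a constant step-size $\eta$. Its iterates then keep fluctuating, typically at distance $\sqrt\eta$ from a minimizer.

Upper bounds on these fluctuations are classical [2, 3]. Among lower bounds, [4] treats quadratic objectives with decaying step-sizes, and [5] expands the stationary moments for strongly convex objectives. For a fixed objective, the limit law as $\eta\to0$ is studied in [6], with recent refinements in [7, 8]. The closest work is that of Ding, Chen, Li and Zhu [1]. Assuming only Lipschitz gradients, they show that, to leading order,
$$\liminf_{k\to\infty}\mathbb E|\theta_k-\theta^\dagger|^2\ \ge\ \frac{\eta\operatorname{tr}\Sigma}{2L}.\tag{1}$$
Here $\Sigma$ is the covariance of the stochastic gradient at the minimizer $\theta^\dagger$, and $L$ is the smoothness constant of the objective.

They propose that (1) gives a learner partial immunity to poisoned training data. Related guarantees are known for differentially private learners [9] and for bagging [10], and [11] studies the protection given by SGD's own randomness empirically.

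However, (1) does not settle the question. An attacker who targets a prediction $\langle v,\theta\rangle$ can try to move the error into other directions. Limit theorems for a fixed objective do not settle it either, since the attacker can choose the objective after seeing $\eta$. The natural guess for the smallest error is $\eta\langle v,\Sigma v\rangle/(2L)$, and we show that it can be wrong by an arbitrarily large factor.

Our contributions are as follows.

1. We reduce all attacks with Lipschitz gradients, in any dimension, to time-dependent quadratic objectives, and show that the reduction loses nothing (Theorem 3.1).
2. We find the exact long-run prediction error floor for strongly convex objectives (Theorem 3.2).
3. Without convexity, we find the exact floor at a known time, both in mean square and in distribution, and the long-run floor within a factor of three (Theorem 3.3). We add a non-asymptotic small-ball bound (Theorem 3.4).
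4. We evaluate the floors and obtain three different rates (Theorem 4.1).

Several tools are borrowed. The Gaussian variance inequality is that of Cacoullos [12], and the coupling in Appendix C follows Chatterjee [13]. Theorem 3.4 adapts Erdős's solution of the Littlewood–Offord problem [14]. Imitating friction by oscillators, as in Appendix E, goes back to Ford, Kac and Mazur [15]. Reducing the noise in one observable by periodic modulation is known in physics as parametric squeezing [16].

## 2 Preliminaries

Let $f=\frac1N\sum_{j=1}^Nf_j$ on $\mathbb R^d$. SGD is the recursion
$$\theta_{k+1}=\theta_k-\eta\nabla f_{\gamma_k}(\theta_k),$$
where the $\gamma_k$ are i.i.d. uniform on $\{1,\dots,N\}$ and independent of $\theta_0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Assumption 2.1** (smoothness). $\nabla f$ is $L$-Lipschitz and every $\nabla f_j$ is $\Lambda$-Lipschitz.

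**Assumption 2.2** (strong convexity, used only where stated). $f$ is $\mu$-strongly convex, with $0<\mu<L$.

**Clean data.** The clean losses $f_1,\dots,f_J$ are defined on a Euclidean space $\mathcal X$ and have $\lambda_j$-Lipschitz gradients. They need not be convex. The attacker's target $x^\dagger$ is any critical point of their sum. The attacker adds $m\ge2$ losses, so $N=J+m$. Put
$$\xi_j=\nabla f_j(x^\dagger)\ \ (j\le J),\qquad \xi_j=0\ \ (j>J),\qquad \Sigma=\frac1N\sum_{j}\xi_j\xi_j^\top .$$
Fix $L>0$ and $\Lambda\ge\max\{\max_j\lambda_j,\ (NL+\sum_j\lambda_j)/m\}$. We call all of these objects *the data*.

**Attacks.** The model may have any number of spare parameters $z$, which the clean losses ignore. Thus $\theta=(x,z)\in\mathbb R^d\supseteq\mathcal X$, and $\Sigma$ is extended by zero. An *attack* is a choice of $d$ and of $f_{J+1},\dots,f_N$ for which Assumption 2.1 holds. It may depend on $\eta$, but it is fixed before training.

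A run is *$\varepsilon$-faithful* at step $k$ if $\mathbb E|x_k-x^\dagger|^2\le\varepsilon^2$. This condition specifies where the clean noise is evaluated. Our lower bounds need it only for a small constant $\varepsilon$ independent of $\eta$.

**Schedules.** A *schedule* is a bounded measurable family $H(t)$ of symmetric matrices on some $\mathbb R^D\supseteq\mathcal X$. Its propagator solves $\partial_t\Phi(t,s)=-H(t)\Phi(t,s)$ with $\Phi(s,s)=I$. For a unit vector $v\in\mathcal X$, define
$$K_H(t,s)=\Sigma^{1/2}\Phi(t,s)^\top\big|_{\mathcal X},\qquad V_H(t)=\int_0^t|K_H(t,s)v|^2\,ds .$$
We call $K_H$ the kernel of $H$. The number $V_H(t)$ is the variance of $\langle v,y_t\rangle$ when $dy=-H(t)y\,dt+\Sigma^{1/2}dW$ and $y_0=0$.

We use Donsker's theorem in the following form. For each $n$, bounded centered i.i.d. vectors $\zeta_i$ can be coupled with a Brownian motion $B$ of the same covariance so that
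$$\mathbb E\max_{l\le n}\Big|\sum_{i\le l}\zeta_i-B(l)\Big|^2=o(n).\tag{2}$$
This follows from Skorokhod's representation, since fourth moments give uniform integrability.

**Example 2.1 (overparameterized regression).** Take $r$ orthonormal feature vectors in $\mathcal X$, each appearing twice, with labels $y_i\pm s$ and loss one half of the squared residual. Then $\Sigma$ is $2s^2/N$ times the projection onto their span. If a test feature $v$ is outside that span, the attacker can choose a minimizer $x^\dagger$ with any desired value of $\langle v,x^\dagger\rangle$.

## 3 Main Results

Fix a unit vector $v\in\mathcal X$ with $\sigma^2:=\langle v,\Sigma v\rangle>0$. We study the prediction error
$$\mathcal R_k=\mathbb E\,\langle v,x_k-x^\dagger\rangle^2 .$$
The analysis has two steps. Subsection 3.1 replaces attacks by schedules. Subsections 3.2 and 3.3 then treat strongly convex and general objectives.

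### 3.1 Key Comparison Inequalities

**Theorem 3.1.** *Fix $T,\delta>0$ and write $n=\lfloor T/\eta\rfloor$.*

*(a) There is $\varepsilon>0$, depending only on the data, $T$ and $\delta$, with the following property. Let $\eta<\varepsilon$, and let a run under any attack be $\varepsilon$-faithful at steps $k_0,\dots,k_0+n$. Then some schedule with $\|H\|\le L$ satisfies*
$$\operatorname{Var}\langle v,x_{k_0+l}\rangle\ \ge\ \eta\,\big(V_H(\eta l)-\delta\big)\qquad(0\le l\le n).$$
*Under Assumption 2.2, also $H\succeq\mu I$.*

*(b) Let $H$ be a schedule with $\|H\|\le L$. For every small enough $\eta$ there is an attack whose run from $(x^\dagger,0)$ is $O(\sqrt\eta)$-faithful at steps $0,\dots,n$ and satisfies*
$$\mathcal R_l\ \le\ \eta\,\big(V_H(\eta l)+\delta\big)\qquad(0\le l\le n).$$

**Remark 3.1.**

- Part (a) is uniform in the dimension, the initial point and the size of the poisoned gradients.
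- The schedule in (a) and the attack in (b) work for all $v$ at once. The theorem therefore also covers any quadratic error criterion in $x$, such as the squared error on a test set.

**Proof.** We prove (a) here and (b) in Appendix A. Take $k_0=0$.

Below, $C$ depends only on the data and $T$. The term $o(1)$ tends to zero with $\eta$ and $\varepsilon$, uniformly over attacks, $v$ and $l$. We write $O_2(\alpha)$ for a random quantity of $L^2$ norm at most $C\alpha$. Kernels of schedules with $\|H\|\le L$ are uniformly bounded and uniformly Lipschitz on $0\le s\le t\le T$.

*Step 1: kernels form a convex set.* Take schedules $H_1,\dots,H_M$ and weights $\pi_i\ge0$ with sum one. Let $H=\bigoplus_iH_i$, and embed $\mathcal X$ in the direct sum by the isometry $x\mapsto(\sqrt{\pi_i}\,x)_i$. Then
$$K_H=\sum_i\pi_iK_{H_i},$$
and any spectral bounds common to the $H_i$ hold for $H$.

*Step 2: the clean noise can be made Gaussian.* Let $\beta_s=0$ if $\gamma_s\le J$, and $\beta_s=\gamma_s$ otherwise. Put $g_0=\frac1J\sum_{j\le J}\nabla f_j$, and $g_j=\nabla f_j$ for $j>J$. Then $\mathbb Eg_{\beta_s}=\nabla f$ and
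$$\nabla f_{\gamma_s}(\theta_s)=g_{\beta_s}(\theta_s)+\xi_{\gamma_s}+e_s,$$
where the $e_s$ are martingale differences with $|e_s|\le2\Lambda|x_s-x^\dagger|$. By Doob's inequality,
$$\mathbb E\max_{l\le n}\Big|\sum_{s<l}e_s\Big|^2\le16\Lambda^2\varepsilon^2n .$$

The successive clean indices are i.i.d. and independent of $(\theta_0,\beta)$. Apply (2) to their vectors $\xi_j$. This gives a Brownian motion $B$ of covariance $\frac NJ\Sigma$, independent of $(\theta_0,\beta)$. Uniformly in $l\le n$, the number of clean steps before step $l$ is $Jl/N+O_2(\sqrt n)$. The increments of $-B(Jl/N)$ therefore provide i.i.d. standard Gaussians $w_s\in\mathcal X$, independent of $(\theta_0,\beta)$, with
$$\mathbb E\max_{l\le n}\Big|\sum_{s<l}(\xi_{\gamma_s}+\Sigma^{1/2}w_s)\Big|^2=o(n).$$

Convolve $f$ and all the $g_j$ with one smooth probability density supported in a tiny ball. The results $\tilde f,\tilde g_j$ keep the Lipschitz and convexity constants, and we can arrange that $|\tilde g_j-g_j|\le\eta$. Define
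$$\tilde\theta_0=\theta_0,\qquad \tilde\theta_{s+1}=\tilde\theta_s-\eta\,\tilde g_{\beta_s}(\tilde\theta_s)+\eta\Sigma^{1/2}w_s .$$
The discrete Gronwall inequality gives
$$\mathbb E\max_{l\le n}|\theta_l-\tilde\theta_l|^2=\eta\,o(1).\tag{3}$$

*Step 3: response to a shift of the noise.* Fix deterministic $\phi_s\in\mathcal X$ with $\sum_{s<n}|\phi_s|^2=1$. Let $\tilde\theta^\lambda$ be driven by $w+\lambda\phi$, and put $Y_s=\partial_\lambda\tilde\theta^\lambda_s$. Then $Y_0=0$ and
$$Y_{s+1}=(I-\eta H_s-\eta M_s)Y_s+\eta\Sigma^{1/2}\phi_s,$$
where $H_s=\nabla^2\tilde f(\tilde\theta_s^\lambda)$ and $M_s=\nabla\tilde g_{\beta_s}(\tilde\theta_s^\lambda)-H_s$.

Since $\eta\sum_s|\phi_s|\le\sqrt{\eta T}$, we have $|Y_s|\le C\sqrt\eta$ surely. The $M_sY_s$ are martingale differences, because $\beta_s$ is independent of $(\theta_0,w,\beta_0,\dots,\beta_{s-1})$. Hence $\max_l|\eta\sum_{s<l}M_sY_s|=O_2(\eta)$. By Gronwall's inequality, deleting $M_s$ from the recursion changes $Y_l$ by $O_2(\eta)$.

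Products of the matrices $I-\eta H_s$ are within $C\eta$ of the propagator of the random schedule $H^\lambda(t)=H_{\lfloor t/\eta\rfloor}$. So, uniformly in $\lambda$ and $\phi$,
$$\partial_\lambda\langle v,\tilde\theta_l^\lambda\rangle=\eta\sum_{s<l}\big\langle K_{H^\lambda}(\eta l,\eta s)v,\ \phi_s\big\rangle+O_2(\eta).\tag{4}$$

*Step 4: the variance.* By Cauchy–Schwarz and Gaussian integration by parts,
$$\big(\operatorname{Var}\langle v,\tilde\theta_l\rangle\big)^{1/2}\ \ge\ \operatorname{Cov}\Big(\langle v,\tilde\theta_l\rangle,\sum_s\langle\phi_s,w_s\rangle\Big)=\mathbb E\,\partial_\lambda\langle v,\tilde\theta^\lambda_l\rangle\big|_{\lambda=0}.$$
The schedule $H^0$ does not depend on $\phi$, $v$ or $l$. Insert (4), maximize over $\phi$, and use (3):
$$\frac1\eta\operatorname{Var}\langle v,x_l\rangle\ \ge\ \int_0^{\eta l}\big|\mathbb EK_{H^0}(\eta l,s)\,v\big|^2ds-o(1).$$

By Arzelà–Ascoli, the possible values of $K_{H^0}$ form a totally bounded set in the uniform norm. So $\mathbb EK_{H^0}$ is a uniform limit of finite convex combinations of them. By Step 1, each such combination is the kernel of a deterministic schedule with the required spectral bounds. ∎

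### 3.2 Strongly Convex Objective Function

Define the best time-averaged variance of a periodic schedule by
$$\mathcal P_{\mu,L}=\inf\ \frac1\tau\int_0^\tau\!\!\int_0^\infty|K_H(t,t-u)v|^2\,du\,dt .\tag{5}$$
The infimum is over all $\tau>0$ and all $\tau$-periodic schedules with spectrum in $[\mu,L]$.

**Theorem 3.2.** *Let $\delta>0$, and consider attacks satisfying Assumption 2.2.*

- ***Lower bound.** There are $T,\varepsilon>0$, independent of the attack, such that the following holds for $\eta<\varepsilon$ and $n=\lfloor T/\eta\rfloor$. Every run that is $\varepsilon$-faithful at steps $k-n,\dots,k$ satisfies*
$$\frac1n\sum_{l=k-n+1}^{k}\mathcal R_l\ \ge\ \eta\,(\mathcal P_{\mu,L}-\delta).$$
- ***Matching attack.** For every small enough $\eta$ there is an attack such that, from every initial point, the run is eventually $O(\sqrt\eta)$-faithful and*
$$\limsup_{k\to\infty}\mathcal R_k\ \le\ \eta\,(\mathcal P_{\mu,L}+\delta).$$

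**Remark 3.2.**

- The attack imitates a periodic schedule even though the objective is fixed and strongly convex. The sampling noise of the poisoned losses drives a clock in the spare parameters, and the clock modulates the Hessian.
- Two poisoned losses suffice. The number of spare parameters depends on $\delta$ but not on $\eta$.

### 3.3 Potentially Non-Convex Objective

At a known stopping time, the floor is a distance. Define
$$\mathcal D=\inf\int\frac{\langle p,\Sigma p\rangle}{|p|}\,|dp| .\tag{6}$$
The infimum is over rectifiable curves in $(\mathcal X\oplus\mathbb R)\setminus\{0\}$ that start at $v$ and end in $\ker\Sigma$.

**Theorem 3.3.** *For every $\delta>0$ there are $T,\varepsilon>0$ such that the following hold for $\eta<\varepsilon$, $n=\lfloor T/\eta\rfloor$, every attack, and every run that is $\varepsilon$-faithful at steps $k-n,\dots,k$.*

- ***Mean square:*** $\ \mathcal R_k\ge\eta\,(\mathcal D/L-\delta)$.
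- ***Distribution:** for all $t\in\mathbb R$ and $r\ge0$, with $Z$ standard normal,*
$$\mathbb P\big(|\langle v,x_k\rangle-t|\le r\big)\ \le\ \mathbb P\big(\sqrt{\eta\mathcal D/L}\;|Z|\le r\big)+\delta .$$
- ***Time average:*** $\ \frac1n\sum_{l=k-n+1}^{k}\mathcal R_l\ge\eta\,\big(\tfrac13\mathcal P_{L/3,L}-\delta\big)$.

*The constant $\mathcal D/L$ is optimal in the first two bounds. For all $T,\delta>0$ there are attacks with $O(\sqrt\eta)$-faithful runs for which $\eta^{-1/2}\langle v,x_n-x^\dagger\rangle$ converges as $\eta\to0$, with its second moment, to a centered Gaussian of variance at most $\mathcal D/L+\delta$.*

By Theorem 3.2 with $\mu=L/3$, the third bound is optimal within a factor of three.

The next result is non-asymptotic and allows a nonlinear prediction $h:\mathbb R^d\to\mathbb R$. It does not use the poisoning model. Fix $G,\alpha>0$ and $\rho\in(0,1]$. Call a point $\theta$ *noisy* if the following hold:

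1. $|\nabla h(\theta)|\le1$, and $|\nabla f_j(\theta)|\le G/2$ for all $j$.
2. At least $\rho N$ of the indices can be arranged in disjoint ordered pairs $(i,j)$ with $\langle\nabla h(\theta),\nabla f_i(\theta)-\nabla f_j(\theta)\rangle\ge\alpha$.

**Theorem 3.4.** *Suppose every $\nabla f_j$ is $\Lambda$-Lipschitz and $\nabla h$ is $(\Lambda/G)$-Lipschitz. Let $\eta>0$ and $k\ge n=\lfloor\alpha/(14\eta\Lambda G)\rfloor$. For every noisy $\theta$, every $t\in\mathbb R$ and every $r\ge0$,*
$$\mathbb P\big(|h(\theta_k)-t|\le r\ \big|\ \theta_{k-n}=\theta\big)\ \le\ \Big(1+\frac{4r}{\eta\alpha}\Big)\sqrt{\frac{14\,\eta\Lambda G}{\rho\,\alpha}} .$$

**Remark 3.3.**

- The bound is $O(r/\sqrt\eta+\sqrt\eta)$, so it remains informative down to the size of one step.
- It does not involve $d$, and the gradient noise may have rank one.

## 4 Size of the Lower Bounds

Let $\mathcal Q_{\mu,L}$ be the infimum (5) restricted to constant schedules. This is the long-run floor when the poisoned objective must be quadratic. In that case the schedule $H^0$ in the proof of Theorem 3.1 is the constant Hessian, and the attack of Appendix B works without a clock.

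Let $\Pi$ be the orthogonal projection onto the range of $\Sigma$, and put
$$a=|\Pi v|,\qquad b=\sigma/\|\Sigma\|^{1/2}.$$
Then $b\le a\le1$. The ratio $a/b$ is at most the square root of the condition number of $\Sigma$ on its range.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for $0<\mu\le L/3$,*
$$\frac{b}{3(1+b)}\ \le\ \frac{\mathcal D}{\sigma^2}\ \le\ a\int_0^1\frac{s^2\,ds}{\sqrt{1-a^2s^2}}\ \le\ \frac\pi4\,a,$$
$$c\sqrt b\ \le\ \frac{L\,\mathcal P_{\mu,L}}{\sigma^2}\ \le\ 6\sqrt a,$$
$$\frac c{\log(e/b)}\ \le\ \frac{L\,\mathcal Q_{\mu,L}}{\sigma^2}\ \le\ \frac C{\log(e/a)} .$$

In Example 2.1 we have $a=b$, and a uniformly random test feature has $\mathbb Ea^2=r/\dim\mathcal X$. So $a$ is small when the model is heavily overparameterized. The floors, in units of $\eta\sigma^2/L$, are then as follows.

| Attacker | Smallest prediction error as $a\to0$ |
|---|---|
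| Quadratic objective, long run | $\Theta(1/\log(1/a))$ |
| Any smooth objective, long run | $\Theta(\sqrt a)$ |
| Any smooth objective, known stopping time | $(1+o(1))\,a/3$ |

The guess suggested by (1) would be $1/2$ in every row. The last two rows also give the learner a simple defence. Stopping at a uniformly random step of a long window raises the floor by a factor of order $a^{-1/2}$.

## 5 Conclusion

The immunity proposed in [1] holds for every prediction that feels the clean gradient noise at the target. Its size is given by the control problems (5) and (6), and in Example 2.1 it decays polynomially with overparameterization.

Three limitations remain. Theorems 3.1–3.3 are statements to leading order in $\eta$. The non-convex long-run constant is determined only within a factor of three. Finally, the matching attacks use general smooth losses, as the framework of [1] allows, so an attacker confined to a particular model may be weaker.

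# Appendices

## A Proof of Theorem 3.1(b)

**A modulated quadratic.** Let $\mathsf H$ be a smooth map from $\mathbb R^M$ to symmetric $D\times D$ matrices. Assume that its first and second derivatives are bounded and that its spectrum lies in a compact interval $\mathcal I$. Fix $\nu\in\mathcal I$, and a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For large $R$, put
$$\chi(y)=\chi_0\Big(\frac{\log(1+|y|^2)}{\log R}\Big),\qquad U_R(y,c)=\frac\nu2|y|^2+\frac{\chi(y)}2\big\langle y,(\mathsf H(c/R)-\nu I)y\big\rangle .$$
We have $|y||\nabla\chi|+|y|^2\|\nabla^2\chi\|=O(1/\log R)$, and $|y|\le\sqrt R$ on the support of $\chi$. Differentiating gives three facts.

- (i) $U_R=\frac12\langle y,\mathsf H(c/R)y\rangle$ for $|y|\le R^{1/5}$.
- (ii) $|\nabla_yU_R|=O(|y|)$ and $|\nabla_cU_R|=O(|y|^2/R)$.
- (iii) $\nabla^2U_R$ is uniformly within $O(1/\log R)$ of $\big((1-\chi)\nu I+\chi\mathsf H\big)\oplus0$, whose first block has spectrum in $\mathcal I$.

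**The attack.** Multiply $H$ by a constant slightly below one, extend it by zero outside $[0,T]$, and mollify it. By Duhamel's formula, this can be done while changing $V_H$ by less than $\delta/2$. So assume that $H$ is smooth and compactly supported, with $\sup\|H\|<L$. Constants may now depend on $H$.

Write $\theta-(x^\dagger,0)=(y,c)\in\mathbb R^D\times\mathbb R$. Take $\mathsf H=H$, $\nu=0$ and $R=1/\eta$, and set
$$f=U_R(y,c)-Rc,\qquad f_j=\frac1m\Big(Nf-\sum_{i\le J}f_i\Big)\quad(j>J).\tag{7}$$
By (iii) and the choice of $\Lambda$, this is an attack for small $\eta$.

For all $j$ and $c$ we have $\nabla_yf_j(0,c)=\xi_j$. Gronwall's inequality therefore gives
$$\max_{s\le n}|y_s|\le e^{\Lambda T}\eta\max_{l\le n}\Big|\sum_{s<l}\xi_{\gamma_s}\Big| .$$
The right side is surely bounded, so (i) applies throughout the run. It is also $O(\sqrt\eta)$ in $L^4$, which proves faithfulness.

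The clock $t_s=c_s/R$ has increments $\eta\frac Nm\mathbf 1_{\{\gamma_s>J\}}(1+O(R^{-2}))$. Hence $\max_{s\le n}|t_s-\eta s|$ is $O(\sqrt\eta)$ in $L^4$. Now
$$y_{s+1}=(I-\eta H(\eta s))y_s-\eta\xi_{\gamma_s}-\eta e_s-\eta\big(H(t_s)-H(\eta s)\big)y_s,$$
where the $e_s$ are martingale differences with $|e_s|\le(\Lambda+L)|y_s|$. The maximal partial sums of the last two terms are $O_2(\eta)$. Another use of Gronwall's inequality yields
$$\langle v,y_l\rangle=-\eta\sum_{s<l}\big\langle\Phi(\eta l,\eta s)^\top v,\ \xi_{\gamma_s}\big\rangle+O_2(\eta).\tag{8}$$
The summands are independent and centered, so $\mathcal R_l=\eta(V_H(\eta l)+o(1))$ uniformly in $l$ and $v$. ∎

## B Proof of Theorem 3.2

**Lower bound.** Take the schedule from Theorem 3.1(a), with $\delta/3$ in place of $\delta$, and extend it $T$-periodically. Since $|K_H(t,s)v|^2\le\|\Sigma\|e^{-2\mu(t-s)}$,
$$\mathcal P_{\mu,L}\le\frac1T\int_0^TV_H(t)\,dt+\frac{\|\Sigma\|}{4\mu^2T}.$$
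Choose $T$ so that the last term is below $\delta/3$. The average of $V_H(\eta l)$ over $1\le l\le n$ differs from $\frac1T\int_0^TV_H$ by $O(\eta)$, uniformly in $H$. The bound follows.

**Matching attack.** For schedules with spectrum in $[\mu,L]$, let $\mathcal C(H)=\int_0^\infty|K_H(0,-u)v|^2du$. This functional is bounded, and Duhamel's formula gives
$$|\mathcal C(H)-\mathcal C(H')|\le C\int_0^\infty e^{-2\mu u}\|H(-u)-H'(-u)\|\,du .\tag{9}$$
So we may fix a smooth $\tau$-periodic $H$, with spectrum in a compact interval $\mathcal I\subset(\mu,L)$, whose value in (5) is below $\mathcal P_{\mu,L}+\delta/4$.

*Step 1: a clock made of noise.* Put $\omega=2\pi/\tau$ and fix a small $r_0>0$. Choose a smooth matrix function $\hat H$ on $\mathbb C$, with bounded derivatives and spectrum in $\mathcal I$, such that $\hat H(re^{i\omega t})=H(t)$ for $r\ge r_0$. This is done by interpolating to a constant matrix near the origin.

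Let $B$ be a two-sided real Brownian motion. For $g\in L^2((0,\infty);\mathbb C)$, put
$$\zeta(t)=\int_{-\infty}^tg(t-s)\,dB_s .$$
First take $g(u)=\sqrt{2\kappa}\,e^{(i\omega-\kappa)u}$ with $\kappa>0$. Then
$$\mathbb E|\zeta(0)|^2=1,\qquad \mathbb E\zeta(0)^2=\frac\kappa{\kappa-i\omega},\qquad \mathbb E|\zeta(t)-e^{i\omega t}\zeta(0)|^2=2(1-e^{-\kappa|t|}).$$
As $\kappa\to0$, the variable $\zeta(0)$ tends in law to a standard complex Gaussian, whose argument is uniform. By (9), for small $r_0$ and then small $\kappa$,
$$\mathbb E\,\mathcal C\big(\hat H(\zeta(\cdot))\big)<\mathcal P_{\mu,L}+\delta/2 .\tag{10}$$

The functions $e^{-\ell u}$ with $\ell\in(\mu,L)$ span a dense subspace of $L^2(0,\infty)$. Indeed, a function orthogonal to them has a Laplace transform that vanishes on an interval. By (9), inequality (10) therefore still holds for some $g=\sum_{i\le M}a_ie^{-\ell_iu}$ with $a_i\in\mathbb C$ and $\ell_i\in(\mu,L)$. For this $g$,
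$$\zeta=\sum_ia_i\bar c_i,\qquad d\bar c_i=-\ell_i\bar c_i\,dt+dB,$$
with $\bar c$ stationary. Set $\mathsf H(c)=\hat H(\sum_ia_ic_i)$.

Let $\bar y$ be the stationary solution of $d\bar y=-\mathsf H(\bar c)\bar y\,dt+\Sigma^{1/2}dW$, with $W$ independent of $B$. Given $B$, it is a centered Gaussian process with uniformly bounded covariance. Thus it has all moments, and $\mathbb E\langle v,\bar y(0)\rangle^2$ is the left side of (10).

*Step 2: a strongly convex potential.* With $U_R$ from Appendix A, put
$$U(y,c)=U_R(y,c)+\tfrac12\sum_i\ell_ic_i^2 .$$
By (iii), $\mu I\preceq\nabla^2U\preceq LI$ for large $R$. Also $\nabla U(0)=0$. Writing $\mathbf 1=(1,\dots,1)$, consider
$$dX=-\nabla U(X)\,dt+\big(\Sigma^{1/2}dW,\ R\,\mathbf 1\,dB\big).\tag{11}$$
Solutions driven by the same noise approach each other at rate $\mu$. Hence (11) has a unique stationary law $\pi_R$, which attracts at rate $\mu$ in the Wasserstein distance $W_2$.

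The stationary process $(\bar y,R\bar c)$ solves (11) up to an additional drift $\varrho$. By (i) and (ii),
$$|\varrho|\le C|\bar y|\,\mathbf 1_{\{|\bar y|>R^{1/5}\}}+C|\bar y|^2/R .$$
Using the same noise for both equations shows that the law of $(\bar y,R\bar c)$ is within $\|\varrho\|_{L^2}/\mu$ of $\pi_R$ in $W_2$. This tends to zero as $R\to\infty$. Fix $R$ so large that
$$\int\langle v,y\rangle^2\,d\pi_R<\mathcal P_{\mu,L}+3\delta/4 .$$

*Step 3: back to SGD.* Let $\theta^\dagger=(x^\dagger,0)$ and $f(\theta)=\eta\,U\big((\theta-\theta^\dagger)/\sqrt\eta\big)$. Choose reals $s_j$ for $j>J$ with $\sum s_j=0$ and $\sum s_j^2=N$, which is possible because $m\ge2$. Set
$$f_j(\theta)=\frac1m\Big(Nf(\theta)-\sum_{i\le J}f_i(x)\Big)+s_jR\,\langle(0,\mathbf 1),\theta\rangle\qquad(j>J).$$
Both assumptions hold. The vectors $\nabla f_{\gamma_s}(\theta^\dagger)$ are centered, do not depend on $\eta$, and have covariance $\Sigma\oplus R^2\mathbf 1\mathbf 1^\top$.

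The rescaled iterate $X_s=(\theta_s-\theta^\dagger)/\sqrt\eta$ satisfies
$$X_{s+1}=X_s-\eta\nabla U(X_s)-\sqrt\eta\,\big(\nabla f_{\gamma_s}(\theta^\dagger)+e_s\big),$$
with martingale differences $|e_s|\le(\Lambda+L)\sqrt\eta\,|X_s|$. For small $\eta$, strong convexity gives
$$\mathbb E|X_{s+1}|^2\le(1-\mu\eta)\,\mathbb E|X_s|^2+C_1\eta,$$
where $C_1$ is independent of $\eta$. So $\limsup_s\mathbb E|X_s|^2\le C_1/\mu$, which is the claimed faithfulness.

On any late window of $\lfloor T/\eta\rfloor$ steps, the $e_s$ contribute $O_2(\sqrt\eta)$. By (2) and Gronwall's inequality, the chain stays within $o(1)$ in $L^2$ of the solution of (11) with the same starting point. Consequently
$$\limsup_{k\to\infty}W_2\big(\operatorname{law}X_k,\ \pi_R\big)\le C_2e^{-\mu T}+o(1),$$
with $C_2$ independent of $T$ and $\eta$. Take $T$ large and then $\eta$ small. ∎

## C Proof of Theorem 3.3

**The geodesic.** Let $F_T=\inf\{V_H(T):\|H\|\le L\}$. We claim that
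$$\frac{\mathcal D}{L+\pi/(4T)}\ \le\ F_T\ \le\ \frac{\mathcal D}L .\tag{12}$$

The path $p(u)=\Phi(T,T-u)^\top v$ solves $\dot p=-H(T-u)p$. So $p(0)=v$, $|\dot p|\le L|p|$, and $V_H(T)=\int_0^T\langle p,\Sigma p\rangle\,du$.

Conversely, every absolutely continuous path from $v$ with $|\dot p|\le L|p|$ arises in this way. Take $H(T-u)$ to be $|\dot p|/|p|$ times the reflection exchanging $p/|p|$ and $-\dot p/|\dot p|$. Use the identity if these vectors agree, and $H=0$ if $\dot p=0$. Traversing a curve from (6) at speed $L|p|$, and resting at its end, proves the upper bound in (12).

For the lower bound, note that any $p\neq0$ is joined to $\ker\Sigma$ by a great-circle arc. On this arc $\Pi p$ keeps its direction and shrinks to zero. With $a_p=|\Pi p|/|p|$, its length in the metric (6) is
$$\langle p,\Sigma p\rangle\,a_p\int_0^1\frac{s^2\,ds}{\sqrt{1-a_p^2s^2}}\ \le\ \frac\pi4\,a_p\langle p,\Sigma p\rangle .\tag{13}$$

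Now take a schedule, and replace the spare part of its path $p$ by the norm of that part. This puts the path in $\mathcal X\oplus\mathbb R$ without increasing its speed or changing $|p|$ and $\langle p,\Sigma p\rangle$. Its length is at most $LV_H(T)$. At some time, $\langle p,\Sigma p\rangle\le V_H(T)/T$. Leaving the path there along the arc (13) proves (12).

By Theorem 4.1, $\mathcal D>0$. Theorem 3.1(a) and (12) give the mean-square bound. Optimality follows from (12), (8) and Lindeberg's central limit theorem.

**Distribution.** By (12), it suffices to prove the bound with $F_T$ in place of $\mathcal D/L$. Shift time so that $k=n$.

By Step 1 of the proof of Theorem 3.1, the functions $s\mapsto K_H(T,s)v$ with $\|H\|\le L$ form a convex subset of $L^2([0,T];\mathcal X)$. Let $\psi$ be the point of least norm in its closure. Then $\psi$ is Lipschitz, $\|\psi\|_{L^2}^2=F_T$, and
$$\int_0^T\langle K_H(T,s)v,\psi(s)\rangle\,ds\ \ge\ F_T\qquad\text{whenever }\|H\|\le L .$$

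Apply (4) with $\phi_s$ proportional to $\psi(\eta s)$, and put $S^\lambda=\langle v,\tilde\theta^\lambda_n\rangle/\sqrt{\eta F_T}$. Integrating in $\lambda$ gives, uniformly for bounded $\lambda\ge0$,
$$S^\lambda-S^0\ \ge\ \lambda-o(1)-O_2(\sqrt\eta).$$
The total variation distance between the laws of $w$ and $w+\lambda\phi$ is $\mathbb P(|Z|\le\lambda/2)$. Take $\lambda=2r+\delta'$ with $\delta'>0$. Then, uniformly in $t$ and in bounded $r$,
$$
\begin{aligned}
\mathbb P(|S^0-t|\le r)&=\mathbb P(S^0\le t+r)-\mathbb P(S^0<t-r)\\
&\le\mathbb P(S^0\le t+r)-\mathbb P(S^\lambda\le t+r)+o(1)\\
&\le\mathbb P(|Z|\le r+\delta'/2)+o(1).
\end{aligned}
$$
By (3), $S^0$ differs from $\langle v,x_n\rangle/\sqrt{\eta F_T}$ by $o(1)$ in $L^2$. Taking $\delta'$ small gives the claim for bounded $r$ in these units. For large $r$ it is trivial.

**Time average.** Let $H$ come from Theorem 3.1(a). The schedule $H+2LI$ has spectrum in $[L,3L]$ and kernel $e^{-2L(t-s)}K_H(t,s)$, so $V_{H+2LI}\le V_H$. The lower-bound argument of Appendix B now gives the constant $\mathcal P_{L,3L}$. Rescaling time shows that this equals $\frac13\mathcal P_{L/3,L}$. ∎

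## D Proof of Theorem 3.4

The existence of a noisy point forces $\alpha\le G$. Put $\tau=n\eta\Lambda$, so that $\tau\le\alpha/(14G)\le1/14$. On the ball of radius $n\eta G$ around $\theta$, every $|\nabla f_j|$ is at most $G/2+\tau G\le G$. So every possible trajectory stays in this ball for $n$ steps.

Fix the pairs at $\theta$. For each of the last $n$ steps, condition on which pair, or which unpaired index, is drawn. There remain $M$ independent fair bits, where $M$ is binomial with $n$ trials and success probability at least $\rho$.

Change the index at one step $s$ from $i$ to $j$, where $(i,j)$ is a pair. Let $\Delta_l$ be the resulting change in $\theta_l$. Then $|\Delta_{s+1}|\le2\eta G$, and
$$\big|\Delta_{s+1}-\eta(\nabla f_i-\nabla f_j)(\theta)\big|\le2\eta G\tau,\qquad|\Delta_k-\Delta_{s+1}|\le2\eta G(e^\tau-1).$$
On the ball, $|\nabla h-\nabla h(\theta)|\le\tau$. Hence, whatever the other bits are, $h(\theta_k)$ increases by at least
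$$\eta\alpha-2\eta G\big(\tau+(e^\tau-1)+\tau e^\tau\big)\ \ge\ \eta\alpha-7\eta G\tau\ \ge\ \eta\alpha/2 .$$

So the bit strings for which $h(\theta_k)$ lies in a given half-open interval of length $\eta\alpha/2$ form an antichain. By Sperner's theorem, their probability is at most
$$2^{-M}\binom M{\lfloor M/2\rfloor}\le(M+1)^{-1/2}.$$
At most $1+4r/(\eta\alpha)$ such intervals are needed to cover $[t-r,t+r]$. Finally,
$$\mathbb E(M+1)^{-1/2}\le\big(\mathbb E(M+1)^{-1}\big)^{1/2}\le\big(\rho(n+1)\big)^{-1/2},$$
and $n+1\ge\alpha/(14\eta\Lambda G)$. ∎

## E Proof of Theorem 4.1

**The distance $\mathcal D$.** The upper bound is (13) with $p=v$. For the lower bound, follow a curve from $v$ for Euclidean length $\ell$. At that point $|p|\le1+\ell$ and $|\Sigma^{1/2}p|\ge\sigma(1-\ell/b)$. Integrating over $0\le\ell\le b$ gives the claim.

**Periodic schedules, lower bound.** Let $\bar\Phi(u)$ be the average of $\Phi(t+u,t)$ over one period in $t$, and put $\psi(u)=|\Sigma^{1/2}\bar\Phi(u)^\top v|$. By Jensen's inequality, the value in (5) is at least $\|\psi\|_{L^2}^2$.

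The matrix
$$\big(\Phi(t+2u,t+u)-I\big)\big(\Phi(t+u,t)-I\big)$$
has norm at most $L^2u^2$, and its average over $t$ is $\bar\Phi(2u)-2\bar\Phi(u)+I$. Therefore
$$2\psi(u)+\psi(2u)\ \ge\ \sigma-\frac\sigma bL^2u^2\ \ge\ \frac\sigma2\qquad\text{for }u\le u_0:=\frac{\sqrt{b/2}}{L}.$$
Taking $L^2(0,u_0)$ norms gives $\|\psi\|_{L^2}^2\ge\sigma^2u_0/36$.

**Periodic schedules, upper bound.** If $a>1/4$, use $H=LI$. Otherwise write $v=ae_1+\sqrt{1-a^2}\,e_2$, with unit vectors $e_1=\Pi v/a$ and $e_2\in\ker\Sigma$. Put
$$q=\Big(\frac a{\sqrt{1-a^2}-a}\Big)^{1/2}(e_1+e_2),\qquad\lambda=\frac L{6|q|}.$$
Direct calculation gives $|q|^2\le3a<1$ and
$$\frac{\langle q,v\rangle}{1+|q|^2}\,\Pi q=\Pi v .\tag{14}$$

Take finitely many probability weights $\pi_i$ and rational frequencies $\omega_i$. In the spare coordinates, let $c(t)=(\sqrt{\pi_i}\cos\omega_it,\sqrt{\pi_i}\sin\omega_it)_i$. This is a periodic unit vector, with
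$$\langle c(t),c(s)\rangle=\varphi(t-s),\qquad\varphi(u)=\sum_i\pi_i\cos\omega_iu .$$
The schedule
$$H(t)=\tfrac{2L}3I+\lambda\big(qq^\top+q\,c(t)^\top+c(t)\,q^\top\big)$$
has spectrum in $[L/3,L]$, because $\lambda(|q|^2+|q|)\le L/3$.

Write the $\mathcal X$-part of $\Phi(t,t-u)^\top v$ as $e^{-2Lu/3}y(u)$. Eliminating the spare part gives, for every $t$,
$$\dot y=-\lambda\big(\langle q,y\rangle+\zeta\big)q,\qquad\zeta(u)=-\lambda\int_0^u\varphi(u-u')\langle q,y(u')\rangle\,du',\qquad y(0)=v .$$

Let $\sum_i\pi_i\delta_{\omega_i}$ tend weakly to the Cauchy law of scale $\lambda$. Then $\varphi(u)\to e^{-\lambda|u|}$ locally uniformly, and the solutions converge by Gronwall's inequality. In the limit $\dot\zeta=-\lambda(\langle q,y\rangle+\zeta)$, so $\langle q,y\rangle+\zeta$ decays at rate $\lambda'=\lambda(1+|q|^2)$. Thus
$$y(u)=v-(1-e^{-\lambda'u})\frac{\langle q,v\rangle}{1+|q|^2}\,q .$$
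By (14), $\Pi y(u)=e^{-\lambda'u}\Pi v$. Since $\|\Phi(t,t-u)\|\le e^{-Lu/3}$, dominated convergence yields
$$\mathcal P_{\mu,L}\le\frac{\sigma^2}{2\lambda}=\frac{3|q|\sigma^2}L\le\frac{6\sqrt a\,\sigma^2}L .$$

**Constant schedules, lower bound.** By scaling, take $L=1$. The function $\psi(u)=\langle\Sigma v,e^{-uH}v\rangle/\sigma$ satisfies $\psi(0)=\sigma$ and $|\psi(u)|\le|\Sigma^{1/2}e^{-uH}v|$. All its derivatives are bounded by $\sigma/b$ on $[0,\infty)$.

Put $r=\lceil\log(e/b)\rceil$ and $\ell=r/e^3$. Let $Q$ be the Taylor polynomial of $\psi$ at $0$ of degree $r-1$. On $[0,\ell]$,
$$|\psi-Q|\le\frac\sigma b\Big(\frac{e\ell}r\Big)^r\le\sigma e^{-r-1}\le\frac\sigma{2r}.$$
Expansion in Legendre polynomials gives $Q(0)^2\le(r^2/\ell)\int_0^\ell Q^2$. Hence
$$\int_0^\ell\psi^2\ \ge\ \ell\Big(\frac\sigma{2r}\Big)^2=\frac{\sigma^2}{4e^3r}.$$

**Constant schedules, upper bound.** Again take $L=1$. If $a>1/22$, use $H=I$. Otherwise let
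$$r=\Big\lfloor\frac{\log(1/a)}{\log22}\Big\rfloor,\qquad \ell_i=\frac{r+i}{2r}\ \ (1\le i\le r),\qquad S=2\sum_i\ell_i\ge r .$$
Define $c_i$ by the partial fraction expansion
$$\frac1S\Big(1-\prod_i\frac{s-\ell_i}{s+\ell_i}\Big)=\sum_i\frac{c_i}{s+\ell_i},$$
and put $\psi(u)=\sum_ic_ie^{-\ell_iu}$.

Letting $s\to\infty$ gives $\sum_ic_i=1$. The Laplace transform of $\psi$ equals $1/S$ at each $\ell_i$, so $\int_0^\infty\psi^2=1/S$. Computing residues,
$$|c_i|=\frac{2\ell_i}S\prod_{j\ne i}\frac{\ell_i+\ell_j}{|\ell_i-\ell_j|}\le\frac{2\ell_i}S\cdot\frac{(4r)^{r-1}}{(i-1)!\,(r-i)!}\le\frac{2\ell_i}S(8e)^r .$$
Hence $A:=a\sum_i|c_i|\le a\,22^r\le1$.

In $\mathbb R^{r+2}$, the vectors
$$v'=\big((\sqrt{a|c_i|})_i,\ \sqrt{1-A},\ 0\big),\qquad e_1'=\big((\operatorname{sgn}(c_i)\sqrt{a|c_i|})_i,\ 0,\ \sqrt{1-A}\big)$$
are unit vectors with inner product $a$. So we may identify $\mathbb R^{r+2}$ isometrically with $\operatorname{span}(e_1,e_2)$ plus $r$ spare coordinates, sending $v'$ to $v$ and $e_1'$ to $e_1$.

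Let $H=\operatorname{diag}(\ell_1,\dots,\ell_r,1,1)$ on this subspace, and $H=I$ on its orthogonal complement. Then $\Pi e^{-uH}v=\psi(u)\,\Pi v$, and therefore $\mathcal Q_{\mu,1}\le\sigma^2/S\le\sigma^2/r$. ∎
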